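# Series Tests for the Iteration Bounds of Large-Update Methods for CQSDO Based on Parameter-Free Kernel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Guerra and Achache lowered Zhang's large-update bound for convex quadratic semidefinite optimization (CQSDO) from $O(\sqrt n(\log n)^2\log\frac n\epsilon)$ to $O(\sqrt n\log n\log\frac n\epsilon)$ by giving his kernel function a parameter that grows with $n$. We determine which bounds are possible without such a parameter. Let the barrier update be fixed, the threshold proportional to $n$, and $h$ nondecreasing. With the default step size, some eligible kernel independent of $n$ yields $O(\sqrt n\,h(n)\log\frac n\epsilon)$ iterations if and only if $\sum 1/(nh(n))<\infty$. With exact line search, among eligible kernels with quadratic growth term that satisfy a mild regularity condition at zero, the criterion is $\sum 1/(nh(n)^{4/3}\log\log n)<\infty$. Thus, with the default step, the Guerra–Achache bound requires a parameter but can be matched up to a factor $(\log\log n)^{1+\eta}$ without one, for any $\eta>0$. With exact line search a parameter-free kernel beats it.

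**Keywords** Convex quadratic semidefinite optimization, Kernel function, Large-update methods, Lower bounds, Exact line search

**AMS 2010 subject classifications** 90C22, 90C25, 90C51, 90C60.

## 1. Introduction

Let $\mathbf S^n$ be the space of real symmetric matrices of order $n$, with the trace inner product $\bullet$. We consider the CQSDO problem
$$(\mathcal P)\qquad \min\Big\{C\bullet X+\tfrac12X\bullet Q(X):\ A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\Big\}$$
and its dual
$$(\mathcal D)\qquad \max\Big\{b^\top y-\tfrac12X\bullet Q(X):\ \sum_iy_iA_i-Q(X)+Z=C,\ Z\succeq0\Big\}.$$
The $A_i$ are linearly independent, and $Q$ is a self-adjoint monotone linear operator.

Peng, Roos and Terlaky [12] and Bai, El Ghami and Roos [2] developed large-update interior-point methods in which a univariate kernel function $\psi$ defines both the search direction and the proximity measure. Wang and Zhu [15] treat CQSDO. The standard bound for these methods is $O(\sqrt n\log n\log\frac n\epsilon)$, obtained by tuning a parameter of $\psi$ to $n$. For the fixed kernel $\frac{t^2-1}2-(t-1)e^{1/t-1}$, Zhang [16] proved a bound with one more factor $\log n$. Guerra and Achache [7] removed that factor by embedding his kernel in a family with a parameter $q$ of order $\log n$.

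We ask whether the parameter is needed, and how far one can go without it. Fix $\theta\in(0,1)$ and $\bar\tau>0$, and run the algorithm of Section 2 with update parameter $\theta$ and threshold $\tau=\bar\tau n$. Let $h:[1,\infty)\to[1,\infty)$ be nondecreasing. A kernel $\psi$, the same for all $n$, *attains* $h$ if the algorithm makes $O(\sqrt n\,h(n)\log\frac n\epsilon)$ inner iterations for all problems of order $n\ge3$, all admissible starting points and all $\epsilon\in(0,1]$. Eligible and tame kernels are defined in Section 3.

**Theorem 1.1**

(a) With the default step size, some eligible kernel attains $h$ if and only if
$$\sum_{n\ge3}\frac1{n\,h(n)}<\infty .$$
(b) With exact line search, some tame kernel attains $h$ if and only if
$$\sum_{n\ge3}\frac1{n\,h(n)^{4/3}\log\log n}<\infty .$$
In both cases the condition is necessary even if the bound is required for only one fixed $\epsilon$.

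Table 1 lists some consequences. For each $\eta>0$, the third and fifth rows are attained by one and the same kernel.

| Kernel | Step size | Factor $h(n)$ | Status |
|---|---|---|---|
| Zhang's, fixed | default | $(\log n)^2$ | attained [16] |
| Guerra–Achache, depends on $n$ | default | $\log n$ | proved in [7] |
| (4), fixed | default | $\log n\,(\log\log n)^{1+\eta}$ | attained |
| any eligible, fixed | default | $\log n\,\log\log n$ | impossible |
| (4), fixed | exact | $(\log n)^{3/4}(\log\log n)^{\eta}$ | attained |
| any tame, fixed | exact | $(\log n)^{3/4}$ | impossible |

Table 1. Factors by which large-update bounds exceed $\sqrt n\log\frac n\epsilon$.

The closest lower bounds we know are the $\Omega(n^{1/3})$ bound of Todd and Ye [13] for long-step methods and the $n^{1/2-\eta}$ bound of Mut and Terlaky [11] for a predictor–corrector method. Theorem 1.1 needs lower bounds *above* $\sqrt n\log\frac n\epsilon$, for a whole class of kernels. It does not restrict other wide-neighborhood algorithms such as [1], or kernels that depend on $n$. Touil and Fathi-Hafshejani [14] announce a kernel that bridges the large- and small-update bounds. We have not examined their analysis, but by (a) no fixed eligible kernel does this with the default step in the present setting.

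Several ideas are borrowed. Mixing over a dyadic grid of parameters, and the resulting summability condition, are familiar from universal coding [8]; see [10] for a series test in stochastic optimization. Repeated constraints as an amplifier appear in [6]. Fitting a problem to prescribed iterates is the usual adversary technique.

Section 2 recalls the algorithm, and Section 3 introduces the kernels. Section 4 proves sufficiency in Theorem 1.1, and Section 5 proves necessity. Section 6 concludes.

Throughout, $\Lambda=\log n$ and $\nu=(1-\theta)^{-1/2}$. Norms are Euclidean or Frobenius, and eigenvalues are in increasing order. The symbols $\lesssim$, $\asymp$, $O$ hide constants that depend only on $\psi,\theta,\bar\tau$, and in Section 5 also on $h$ and the fixed $\epsilon$. We assume that $n$ is large.

## 2. The generic primal-dual algorithm for CQSDO

Let $(X,y,Z)$ be strictly feasible and $\mu>0$. Let $P\succ0$ solve $PZP=X$, and put
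$$D=P^{1/2},\quad V=\tfrac1{\sqrt\mu}D^{-1}XD^{-1},\quad D_X=\tfrac1{\sqrt\mu}D^{-1}\Delta XD^{-1},\quad D_Z=\tfrac1{\sqrt\mu}D\Delta ZD .$$
The search direction is the unique solution of
$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad \sum_i\Delta y_iA_i+\Delta Z=Q(\Delta X),\qquad D_X+D_Z=-\psi'(V).\tag1$$
It satisfies $D_X\bullet D_Z\ge0$. We write $\Psi=\operatorname{Tr}\psi(V)$ and $\delta=\frac12\|\psi'(V)\|$.

> **Algorithm** [7]. Start from $\mu=1$ and a strictly feasible point with $\Psi\le\tau$ (an *admissible* point).
> While $n\mu\ge\epsilon$ (outer iteration):
> - set $\mu:=(1-\theta)\mu$;
> - while $\Psi>\tau$ (inner iteration): solve (1) and take a step of size $\alpha$.

The number of outer iterations is $T\asymp\log\frac n\epsilon$. For a strictly feasible step $\alpha$, let $v_j(\alpha)$ be the square roots of the eigenvalues of $(V+\alpha D_X)(V+\alpha D_Z)$, and let $f(\alpha)=\sum_j\psi(v_j(\alpha))$ be the new value of $\Psi$. *Exact line search* minimizes $f$. The *default step size* is $\tilde\alpha=1/\psi''(\rho(2\delta))$, where $\rho$ is the inverse of $-\frac12\psi'$ on $(0,1]$. We use two published results.

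**Lemma 2.1** ([2, 15]; Step 2 of the scheme in [7]) For an eligible kernel, $\tilde\alpha$ is strictly feasible and $f(\tilde\alpha)\le f(0)-\tilde\alpha\delta^2$.

**Lemma 2.2** (Bhatia and Kittaneh [5]) If $X,Z\succ0$, then $\lambda_j(XZ)^{1/2}\le\lambda_j\big(\frac{X+Z}2\big)$ for every $j$.

## 3. A class of parameter-free kernel functions

A kernel satisfies $\psi(1)=\psi'(1)=0$ and $\psi''>0$, and tends to infinity at $0$ and at $\infty$. It is *eligible* [2] if
$$t\psi''+\psi'>0\ (t<1),\quad t\psi''-\psi'>0\ (t>1),\quad\psi'''<0,\quad2\psi''^2-\psi'\psi'''>0\ (t<1).\tag2$$
Suppose that $\psi$ is eligible and
$$\psi(t)=\frac{t^2-1}2-\int_1^t\phi(s)\,ds,\qquad\phi>0,\quad\phi'<0,\quad\phi(1)=1.\tag3$$
We call $\phi(t)$ the *level* of $t$, and put $\beta=\phi^{-1}$ and $k(t)=-t\phi'(t)/\phi(t)$. The kernel is *tame* if in addition $k(t)\le(\log\phi(t))^2$ for all small $t$.

This last condition only excludes oscillation. Indeed, the opposite inequality cannot hold for all small $t$, because it would give $\int_0dt/t\le\int^\infty d\ell/\ell^2$. The logarithmic kernel, Zhang's kernel and each fixed member of the family in [7] are tame.

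For a kernel of the form (3) we have $(t-1)^2\le2\psi(t)\le\psi'(t)^2$, and $\psi(t)\le\phi(t)$ for $t\le1$. The first condition in (2) gives $k(t)\ge\frac12$ for small $t$.

**Lemma 3.1** For a kernel (3), $f$ is convex and has a unique minimizer $\alpha^*$. For every strictly feasible $\alpha$,
$$f(\alpha)-f(\alpha^*)\ge\sum_j\int_{v_j(\alpha^*)}^{v_j(\alpha)}\big(\phi(v_j(\alpha^*))-\phi(t)\big)\,dt,$$
and every term of the sum is nonnegative.

*Proof.* By Lemma 2.2, $\sum_{j\le i}\lambda_j(XZ)^{1/2}$ is the minimum over invertible $U$ of $\frac12\sum_{j\le i}\lambda_j(UXU^\top+U^{-\top}ZU^{-1})$, the minimum being attained at $U=D^{-1}$. It is therefore concave in $(X,Z)$, as also follows from [4].

The function $\psi_b=-\int_1^t\phi$ is convex and decreasing. The function $q(\alpha)=\frac12\sum_j(v_j(\alpha)^2-1)$ is a convex quadratic, because $D_X\bullet D_Z\ge0$. Weak majorization now gives, for $s\in[0,1]$,
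$$f((1-s)\alpha'+s\alpha)\le H(s):=(1-s)q(\alpha')+sq(\alpha)+\sum_j\psi_b\big((1-s)v_j(\alpha')+sv_j(\alpha)\big).$$
Here $H$ is convex and equality holds at $s=0,1$, so $f$ is convex. A minimizer $\alpha^*$ exists, since $f\to\infty$ at the end of the feasible interval. For $\alpha'=\alpha^*$ we get $H'(0)\ge0$, and $H(1)-H(0)-H'(0)$ is the stated sum.

If there were two minimizers, the inequality would make the spectrum constant between them. The coefficients of the characteristic polynomial are polynomials in $\alpha$, so $f$ would be constant, contrary to Lemma 2.1. ∎

For the kernel with $\phi(t)=e^{q(1/t-1)}$ studied in [3], the point of level $e^\ell$ is $1/(1+\ell/q)$. We average these points over $q=2^i$. Given weights $m_i>0$ with $\sum_{i\ge1}m_i=1$, define
$$S(\ell)=\sum_{i\ge1}\frac{m_i}{1+\ell/2^i}\quad(\ell>-2),\qquad\phi(t)=\exp S^{-1}(t).\tag4$$

**Lemma 3.2** The kernel given by (3) and (4) is tame. Put $\omega=S(\Lambda)$ and $\kappa=\omega/|S'(\Lambda)|$. Then:

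1. $\Lambda\le\kappa\lesssim\Lambda^2$ and $\omega\gtrsim1/\Lambda$.
2. If $s<t$ have levels in $[n^{1/4},n]$, then $s\asymp t\asymp\omega$ and $\log(\phi(s)/\phi(t))\asymp\kappa(t-s)/\omega$.
3. If $1\le\phi(t)\le n$, then $\psi''(t)\lesssim\kappa\phi(t)/\omega$.

*Proof.* With $\ell=\log\phi(t)$ we have
$$\phi'=-\frac\phi{|S'|},\qquad\phi''=\frac\phi{S'^2}\Big(1+\frac{S''}{|S'|}\Big)>0,\qquad k=\frac S{|S'|}.$$
For $\ell\ge0$, termwise comparison gives $k\ge2+\ell$, $S''\le|S'|$, $S\gtrsim(2+\ell)^{-1}$ and $|S'|\gtrsim(2+\ell)^{-2}$.

Hence for $t\le1$ we have $\phi\ge1/t$, $t\psi''+\psi'=2t+(k-1)\phi>0$ and $\phi\phi''\le2\phi'^2$. These give the barrier property and the first and last conditions in (2). The other two conditions follow from $\phi>0>\phi'$ and $\phi''>0$. Since $S\to0$, we have $k=o(\ell^2)$, so the kernel is tame.

Finally, $S$ and $|S'|$ are decreasing and change by bounded factors on $[\Lambda/4,\Lambda]$. This gives items 2 and 3. ∎

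## 4. Iteration bounds of the large-update algorithm

In this section $\psi$ is given by (4), and $d$ is the decrease of $\Psi$ in one inner iteration. We have $\psi(\nu t)\le\psi(t)+\frac12(\nu^2-1)t^2$ and $t^2\le2+4\psi(t)$, so $\Psi=O(n)$ after each update. Before each inner iteration, $\delta^2\ge\Psi/2\gtrsim n$.

The level of $\rho(2\delta)$ is at most $4\delta+1$. So Lemma 2.1 gives $d\gtrsim\delta\,|S'(\log(4\delta+1))|$ for both step rules, and hence
$$d\gtrsim\frac\omega\kappa\min\{\delta,n^{2/3}\}.\tag5$$
With the default step, an outer iteration therefore has $O(\sqrt n/|S'(\Lambda)|)$ inner iterations.

For exact line search, put
$$\gamma=\sqrt{(\log\kappa)/\kappa},\qquad M=\sqrt{n/\gamma},\qquad d_*=\omega\gamma^2M=\omega\gamma^{3/2}\sqrt n .$$
Call an eigenvalue *deep* if its level exceeds $M\kappa^{-1/4}$. Write $v_j$ and $v_j^+$ for the eigenvalues of $V$ before and after a step.

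**Lemma 4.1** If $\delta\le M\log\kappa$, then exact line search gives
$$\text{(i) }\frac d{d_*}\gtrsim\frac M\delta,\qquad\text{(ii) }\frac d{d_*}\gtrsim\frac1{M^2}\sum_{v_j\text{ not deep}}\psi'(v_j)^2,\qquad\text{(iii) }\frac d{d_*}\gtrsim\frac1M\sum_{v_j^+\text{ deep}}\phi(v_j^+).$$

*Proof.* We compare with the step $\hat\alpha=c_0\gamma\omega/\delta$, where $c_0$ is a small constant. Write $V+\hat\alpha D_X=\bar V+E$ and $V+\hat\alpha D_Z=\bar V-E$. Then $\bar V=V-\frac{\hat\alpha}2\psi'(V)$ and $\|E\|\le\hat\alpha\delta=c_0\gamma\omega$.

Let $t_1$ have level $\delta\kappa^{-1/2}$. If $v_j<t_1$, then $\phi(v_j)\le2\delta+1$, and Lemma 3.2 gives
$$t_1-v_j\lesssim\frac\omega\kappa\,\frac{\phi(v_j)}{\phi(t_1)}=o(\hat\alpha\phi(v_j)).$$
Eigenvalues in $[t_1,1]$ increase on passing from $V$ to $\bar V$, and those above $1$ stay above $1$. So all eigenvalues $\bar v_j$ of $\bar V$ are at least $t_1$, and $\hat\alpha$ is strictly feasible.

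By Lemma 2.2 the numbers $\bar v_j^2-v_j(\hat\alpha)^2$ are nonnegative, and their sum is $\|E\|^2$. For small $c_0$ it follows that
$$\phi(v_j(\hat\alpha))\le\phi(t_1)\kappa^{O(c_0^2)}\le\delta\kappa^{-1/3}.\tag6$$
Using (5) as well,
$$f(\hat\alpha)-\sum_j\psi(\bar v_j)\lesssim\|E\|^2\delta\kappa^{-1/3}/\omega=o(\omega\delta/\kappa)=o(d).\tag7$$

Next, every eigenvalue $v$ of $V$ satisfies
$$\psi(v)-\psi\big(v-\tfrac{\hat\alpha}2\psi'(v)\big)\gtrsim\psi'(v)^2\min\Big\{\hat\alpha,\frac\omega{\kappa\max\{1,\phi(v)\}}\Big\}.\tag8$$
To see this, let $H=\psi''(\min\{v,1\})$. A move of $a\le1/H$ times $-\psi'(v)$ does not cross $1$, and it lowers $\psi$ by at least $a\psi'(v)^2/2$. This settles the case $\hat\alpha\le2/H$. Otherwise $\phi(v)\ge n^{1/4}$, and the move with $a=1/H$ already gains $\gtrsim\omega\phi(v)/\kappa\to\infty$. The rest of the move loses at most $\psi(2)$.

By (7), the left sides of (8) sum to at most $2d$. The right side of (8) is $\gtrsim\hat\alpha\psi(v)$, and $\hat\alpha n=c_0d_*M/\delta$. This proves (i). If $v$ is not deep, the minimum in (8) is $\gtrsim\omega\gamma^2/M=d_*/M^2$, which proves (ii).

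Finally, (7) and (8) give $f(\hat\alpha)-f(\alpha^*)\le2d$. If $v_j^+$ is deep, then by (6) the interval $[v_j^+,v_j(\hat\alpha)]$ contains all points with levels between $M\kappa^{-1/3}\log\kappa$ and $\frac12M\kappa^{-1/4}$. These points form an interval of length $\gtrsim\omega\gamma^2=d_*/M$. Lemma 3.1 now gives (iii). ∎

**Proposition 4.2** With exact line search, an outer iteration has $O\big(\sqrt n\,[S(\Lambda)^{1/3}|S'(\Lambda)|\log\Lambda]^{-3/4}\big)$ inner iterations.

*Proof.* Suppose that two consecutive inner iterations each decrease $\Psi$ by at most $c\,d_*$, where $c$ is small. By (5), both have $\delta\le M\log\kappa$. Apply (iii) to the first and (ii) to the second. This shows that the second has $\delta^2\lesssim(c+c^2)M^2$, whereas (i) gives $\delta\gtrsim M/c$. For a small enough constant $c$ this is impossible.

So there are $O(n/d_*)$ inner iterations. It remains to note that $\omega^{4/3}\gamma^2=S(\Lambda)^{1/3}|S'(\Lambda)|\log\kappa$ and $\kappa\ge\Lambda$. ∎

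*Proof of sufficiency in Theorem 1.1.* Put $h_i=h(e^{2^i})$. Since $h$ is monotone, the two series converge if and only if, respectively,
$$\sum_i\frac{2^i}{h_i}<\infty,\qquad\sum_i\frac{2^i}{i\,h_i^{4/3}}<\infty.\tag9$$
For $2^i\le\Lambda<2^{i+1}$ we have $|S'(\Lambda)|\gtrsim m_i2^{-i}$ and $S(\Lambda)\gtrsim\sum_{j\ge i}m_j$.

For (a), take $m_i$ proportional to $2^i/h_i$. For (b), let $a_i$ be the terms of the second series in (9) and $A_i=\sum_{j\ge i}a_j$. Take $m_i$ proportional to $a_iA_i^{-1/4}$. Then $\sum_{j\ge i}m_j\asymp A_i^{3/4}$, so $S(\Lambda)^{1/3}|S'(\Lambda)|\log\Lambda\gtrsim h_i^{-4/3}\ge h(n)^{-4/3}$. ∎

Weights proportional to $i^{-1-\eta}$ give the third and fifth rows of Table 1.

## 5. Lower bounds

We divide $X$ and $Z$ by $\sqrt\mu$. Then $\mu=1$ throughout, and an update multiplies $X$, $Z$ and $V$ by $\nu$. Let $v_*>1$ solve $\psi(v_*)=\bar\tau$. Since $\epsilon$ is fixed, $T\asymp\Lambda$. All our examples come from the following lemma.

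**Lemma 5.1** Let $J$ be a self-adjoint operator on $\mathbf S^n$, and let $\mathcal L$ be a subspace on which $Y\bullet J(Y)\ge0$. Suppose that $X^0\succ0$ and $Z^0=J(X^0)\succ0$. Then there is a CQSDO problem for which $(X^0,0,Z^0)$ is strictly feasible and every pair $(\Delta X,J(\Delta X))$ with $\Delta X\in\mathcal L$ satisfies the first two equations of (1) for some $\Delta y$.

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal L$. Take a basis $A_i$ of $\mathcal L^\perp$, and put $b_i=A_i\bullet X^0$, $Q=\Pi J\Pi$ and $C=Z^0-Q(X^0)$. For $\Delta X\in\mathcal L$ we have $J(\Delta X)-Q(\Delta X)\in\mathcal L^\perp$. ∎

A pair of this kind that also satisfies the third equation of (1) is, by uniqueness, the search direction.

### 5.1 The default step size

*Proof of necessity in Theorem 1.1(a).* Take $J$ to be the identity, $\mathcal L=\mathbb RI$ and $X^0=v_*I$. The iterates are $X=Z=vI$, and a step replaces $v$ by $v-\tilde\alpha\psi'(v)/2$.

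Before each step we have $v_*<v\le\nu v_*$, so $2\delta\ge c\sqrt n$ with $c=\psi'(v_*)$. Hence $\tilde\alpha\le1/\psi''(\rho(c\sqrt n))=o(1)$. Each outer iteration moves $v$ from $\nu v_*-o(1)$ to at most $v_*$, and so it has $\gtrsim\psi''(\rho(c\sqrt n))$ inner iterations. If $\psi$ attains $h$, then
$$\sum_n\frac1{nh(n)}\lesssim\sum_n\frac1{\sqrt n\,\psi''(\rho(c\sqrt n))}\lesssim\int_0^\infty\frac{2\,ds}{\psi''(\rho(s))}=-\int_0^\infty\rho'(s)\,ds=1.\qquad∎$$

### 5.2 Exact line search with a weak barrier

**Proposition 5.2** Let $\psi$ be tame, and suppose that $\omega:=\beta(n^{1/4})\le\Lambda^{-3}$. Then on some problem of order $n$, exact line search makes $\gtrsim\sqrt n\Lambda$ inner iterations in every outer iteration.

*Proof.* Let $J$ take the adjugate of the leading $2\times2$ block, keep the trailing block, and annihilate the rest. Let $\mathcal L$ consist of the matrices
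$$\begin{pmatrix}0&Gt\\Gt&s\end{pmatrix}\oplus tI_{n-2},\qquad G^2=\frac{n-2}2,\quad s,t\in\mathbb R.$$
Then $Y\bullet J(Y)=0$ on $\mathcal L$. Start from $\omega I_2\oplus xI_{n-2}$, with $x=v_*+o(1)$ chosen so that $\Psi=\tau$.

At an iterate $X_1\oplus xI$ we have $V=vI_2\oplus xI$ with $v^2=\det X_1$, and the leading block of $P$ is $X_1/v$. The third equation of (1) reduces to $\Delta x=-\psi'(x)/2$ and $\operatorname{Tr}(\operatorname{adj}(X_1)\Delta X_1)=u$, where $u=-v\psi'(v)$. These equations have a solution in $\mathcal L$, and
$$v(\alpha)^2=v^2+\alpha u-\alpha^2\Gamma,\qquad\Gamma=G^2\Delta x^2 .$$

We claim that $v\le\omega$ and $\phi(v)\le\sqrt n\Lambda^2$ after every step. Assume this so far. Then before the next step $v\le\nu\omega$, $u\asymp v\phi(v)$ and $\psi(v)=o(n)$. Hence $v_*-o(1)\le x\le\nu v_*+o(1)$ and $\Gamma\asymp n$. Feasibility forces
$$\alpha\lesssim\frac v{\sqrt n}+\frac un\lesssim\frac{\omega\Lambda^2}{\sqrt n},$$
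and the new value $v_+$ is $o(1)$. The condition $f'(\alpha)=0$ therefore gives
$$\phi(v_+)\,(2\alpha\Gamma-u)\asymp nv_+ .$$
If $v_+>\omega$, this yields $\phi(v_+)\gtrsim\omega/\alpha\gtrsim\sqrt n\Lambda^{-2}>\phi(\omega)$, which is absurd.

Suppose instead that $\phi(v_+)>\sqrt n\Lambda^2$. Then $v_+<v$, so
$$2\alpha\Gamma-u\ge\alpha\Gamma\ge\max\Big\{u,\sqrt{\Gamma(v^2-v_+^2)}\Big\}.$$
If $\phi(v)\ge\sqrt n$, then $u\gtrsim\sqrt nv_+$. If not, tameness gives $\log(v/v_+)\gtrsim\Lambda^{-2}$. In both cases $\phi(v_+)\lesssim\sqrt n\Lambda$, a contradiction. This proves the claim.

All steps thus have length $\lesssim1/(\sqrt n\Lambda)$, while each outer iteration moves $x$ from $\nu v_*+o(1)$ to $v_*+o(1)$. ∎

### 5.3 Exact line search with a steep barrier

**Proposition 5.3** Let $\psi$ be tame and $n$ even. Suppose that
$$\omega\ge\Lambda^{-4},\qquad\Lambda^{-1}\le\gamma\le\Lambda^{-1/4},\qquad\phi(\omega)\ge\sqrt n\Lambda^{70},\qquad\phi((1+\gamma^2)\omega)\le\sqrt n\Lambda^{-70}.$$
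Then on some problem of order $n$, exact line search makes $\gtrsim\sqrt n/(\omega\gamma^{3/2})$ inner iterations in every outer iteration.

Note that $\omega=o(1)$. We think of $\mathcal W=[\omega,(1+\gamma^2)\omega]$ as a wall. Each line search is stopped by one coordinate that runs into the wall. In the next step that coordinate rebounds, and its motion drives the next coordinate into the wall. Occasional longer steps bring new coordinates close to the wall, and special coordinates restart the chain after each update.

*Proof.* **Step 1. Diagonal iterates.** Let $J(X)$ be the diagonal matrix obtained by exchanging the two halves of the diagonal of $X$. We use $X=\operatorname{Diag}(x,z)$ and $Z=\operatorname{Diag}(z,x)$, where $x=p+r$ and $z=p-r$ lie in $\mathbb R^{n/2}$. Each coordinate has $v^2=p^2-r^2$, and $\Psi=2\sum\psi(v)$. The third equation of (1) reads
$$\Delta p=R+\frac rp\Delta r,\qquad R=-\frac{v\psi'(v)}{2p}.\tag{10}$$
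Put $g=\frac12(\phi(v)/v-1)$, which decreases with $v$, and $e=(\Delta r-gr)/p$. A step multiplies $x$ by $1+\alpha(g+e)$ and $z$ by $1+\alpha(g-e)$. Thus $v_+^2=v^2[(1+\alpha g)^2-\alpha^2e^2]$, and the coordinate contributes to $\frac12f'(\alpha)$ the term
$$F=\Big(\frac{\phi(v_+)}{v_+}-1\Big)\frac\Gamma\alpha,\qquad\Gamma=v^2(1+\alpha g)-v_+^2=\alpha v^2\big[\alpha e^2-g(1+\alpha g)\big].\tag{11}$$
We shall construct steps with $\sum F=0$ whose directions all lie in one subspace on which $\|\Delta r\|\le\|\Delta p\|$. Since $\Delta X\bullet J(\Delta X)=2(\|\Delta p\|^2-\|\Delta r\|^2)$, Lemmas 5.1 and 3.1 then show that these are exact line search steps on a single problem.

**Step 2. Cells and schedule.** Put
$$\alpha_S=\frac{\omega\gamma^{3/2}}{\sqrt n},\quad\alpha_L=\frac{\Lambda^{17}}{\sqrt n},\quad G=\frac{\sqrt n}{\Lambda^{50}},\quad L=\frac{\sqrt n}{\Lambda^{70}},\quad N=\lceil\Lambda^{24}\rceil,\quad K=\Big\lfloor\frac\xi{N\alpha_S}\Big\rfloor.$$
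The small constant $\xi$ is fixed in Step 7, and the implied constants before that choice do not depend on it. Note that $\Lambda^{-6}\le\sqrt n\,\alpha_S\le1$.

We arrange *cells* of coordinates in the order: timer $0$, $K$ groups, timer $1$, $K$ groups, …, timer $T$. A *timer* is a cell with three coordinates. A group consists of $N+1$ *ordinary* cells with two coordinates each, namely a *leader* and $N$ *followers*. The first coordinate of a cell is its *head*. The cells use $O(\sqrt n\Lambda^7)$ coordinates. All the others form the *bulk*, which has $r=0$ and a common value $p=v=v_0$.

Outer iteration $t$ consists of the following steps:

- an *ignition*, of length $\asymp1/G$, whose *target* is timer $t-1$;
- for each of the next $K$ groups, a *long* step of length $\alpha_L$ whose target is the leader, and then $N$ *short* steps of length $s_t\alpha_S$ whose targets are the followers in turn;
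- one more long step, the *split*, whose target is timer $t$.

In every step except an ignition, the cell preceding the target is the *striker*. After striking, a cell is *spent*. A follower is *armed* from the end of the long step of its group until it becomes the target. A cell that has been neither armed nor a target is *fresh*; timer $0$ is not fresh.

Fix $\zeta>0$ with $v_*-\zeta>1$ and $v_*+\zeta\le\sqrt\nu\,(v_*-\zeta)$. Put $c_0=v_*-\zeta$, and for now let $c_1,\dots,c_T\in[v_*-\zeta,v_*+\zeta]$ be arbitrary. A step replaces $v_0$ by $v_0-\alpha\psi'(v_0)/2$. Let $s_t$ be the unique number for which $v_0=c_t$ just before split $t$. Since $K\alpha_L=o(1)$, we have $s_t\asymp1/\xi$. The step lengths in one outer iteration sum to $O(1)$.

The starting point is as follows. The bulk and all fresh cells have $v=c_0$. Ordinary cells used in outer iteration $t$ have $r=\nu^{-t}/\omega$, so that they have $r=1/\omega$ when that iteration begins. Timer $t\ge1$ has $r=G(c_0-c_t\nu^{-t})$. Timer $0$ has $p=c_0$, $r\le0$ and $v=((1+\gamma^2)\omega,\frac{\sqrt3}2c_0,c_0)$. Then $\Psi=n\psi(c_0)+o(n)<\tau$.

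**Step 3. The subspace.** Let $\Delta p_0$ be the common bulk entry of $\Delta p$, and let $\mathbf 1$ be the indicator vector of the timer coordinates. Every direction will satisfy
$$\Delta r=G\,\Delta p_0\,\mathbf 1+\sum_j\sigma_j\,u_j .\tag{12}$$
Here $\sigma_j$ is a linear functional of norm one in the entries of $(\Delta p,\Delta r)$ in cell $j$. It vanishes on all directions used before cell $j$ strikes. The vector $u_j$ is chosen when cell $j$ strikes, and it has norm at most $\frac1{10}$. It is supported on the target and, if the target is a leader, on its followers. For timer $T$ we put $u_j=0$.

Thus (10) and (12) determine each direction cell by cell, and later choices do not affect earlier steps. Each cell meets the supports of at most two of the $u_j$. So on the subspace (12), with equal bulk entries,
$$\|\Delta r\|\le o(1)\|\Delta p\|+\tfrac{\sqrt2}{10}\big(\|\Delta p\|+\|\Delta r\|\big).$$
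This gives $\|\Delta r\|\le\|\Delta p\|$, as required.

The two coordinates of an ordinary cell will be equal until the step in which it is the target. Let $\varrho$ be their ratio $r/p$ at the start of that step, and let $\sigma_j$ be the normalization of
$$(\Delta p_1-\Delta p_2)-\varrho\,(\Delta r_1-\Delta r_2).$$
By (10), it vanishes up to and including that step. The functional of a timer is defined in Step 7.

**Step 4. Invariants.** Put $a_j=0$ if cell $j$ is not spent. Otherwise let $a_j$ be the smaller of two numbers: the number of steps completed after its strike, and its distance in the list from the last timer at or before it. Define
$$L_j=L\,(1+\alpha_SLa_j)^{-2/3}.$$
Timers have $L_j=L$. Since $a_j\le1/\alpha_S$, we have $L_j\ge n^{1/7}$. If $u_i$ acts on cell $j$, then $a_i\ge a_j-N-1$, so $L_i\le(1+o(1))L_j$. Summing separately over ages and over distances gives
$$\sum_{j\text{ spent}}L_j^2\lesssim TL/\alpha_S\lesssim n\Lambda^{-63}.\tag{13}$$

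We maintain the following properties.

- **(I1)** Except for the head of the latest target, each coordinate of cell $j$ has $\phi(v)\le L_j$ and $v\le\Lambda^{73}v_0$. In particular $p\ge v\ge\omega$, $|R|\le L_j/2$ and $|g|\le L_j/\omega$.
- **(I2)** Fresh cells have $(1-o(1))v_0\le v\le v_0$. Armed cells have $v=(1+(3+o(1))\gamma^2)\omega$ and $p\asymp\omega$.
- **(I3)** Just after each step, the head of its target has $v\in\mathcal W$ and $\sqrt{n/\gamma}\le\phi(v)\le\sqrt n\Lambda^{55}$. If the target is ordinary, its head has $p\asymp\omega$ and $R\gtrsim s_t\sqrt{n/\gamma}$. After an ignition, the head has $R\asymp n/G$.
- **(I4)** If cell $j$ is a timer, then $\|u_j\|\lesssim G/\sqrt n$.

Updates preserve (I1) and (I2), because no cell is armed at an update.

The invariants imply that $\|\sigma_ju_j\|\le L_j$ for every spent cell, by induction on $j$. For an ordinary cell, the parts of $\Delta r$ and $\Delta p$ in the cell have norms at most $3L_j$ and $4L_j$, so $|\sigma_j|\le5L_j$. For a timer, $|\sigma_j|\lesssim G$, and $G^2/\sqrt n=o(L)$. Consequently the spent cells contribute $O(L_j)$ to $\Delta r$ in any cell $j$.

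**Step 5. Routine coordinates.** Call a cell coordinate *routine* in a given step unless it is one of the following: the head of the striker or of the target, a coordinate being armed, the second coordinate of the target of a split, or a coordinate of the target of an ignition.

We first locate the timers. During outer iteration $i$, timer $t$ has
$$r=G(v_0-c_t\nu^{i-t})+r',$$
where $r'=0$ before its split and $|r'|\lesssim L\nu^{i-t}$ afterwards. At ignition $i$ we have $v_0=\nu c_{i-1}+o(1)$. Hence every timer other than the target has $p\ge|r|\gtrsim G$ at an ignition.

It follows that every routine coordinate satisfies
$$\alpha(|g|+|e|)=o(\Lambda^{-2}),\qquad\alpha e^2=o(L_j).\tag{14}$$
Indeed, for a timer outside an ignition we have $\alpha\le\alpha_L$ and $|e|\lesssim G/\omega$. In all other cases $\alpha\lesssim1/G$ and $|e|\lesssim L_j/\omega$.

We check (I1). If $\phi(v)\le L_j/2$, then (14) and tameness give $\phi(v_+)\le0.6L_j$. Otherwise $v=o(1)$ and $g/L_j\to\infty$, so $v_+^2\ge v^2(1+\alpha g)$. Since $k\ge\frac12$, this gives $\phi(v_+)\le L_je^{-\alpha_SL_j}$. Both bounds are at most the next value of $L_j$. Also, $v/v_0$ cannot increase when $v\ge v_0$, and $v_+\le2v_0$ when $v<v_0$.

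We check (I2). An armed cell waits for at most $N$ short steps. Over these, its $x$ and $z$ change by relative amounts $O(Ns_t\alpha_SL/\omega)=o(\gamma^2)$.

For a fresh cell, $v\le v_0$ is preserved because $v-\alpha\psi'(v)/2$ is increasing on $[1,\infty)$. In one step, $v/v_0$ is multiplied by at least $1-O(\alpha^2e^2)$. Ordinary fresh cells have $|e|\lesssim1$, and so does timer $t$ up to and including ignition $t$. After that, $l$ steps before its split, the timer has $|r|\gtrsim Gl\alpha_S$. Therefore
$$\sum\alpha^2e^2\lesssim\frac TG+\alpha_L^2\sum_{l\ge1}\min\Big\{G,\frac1{l\alpha_S}\Big\}^2\lesssim\frac TG+\frac{\alpha_L^2G}{\alpha_S}=o(1).$$

Finally, (11) and (14) give $|F|\lesssim L_j^2/\omega$ for every routine coordinate, and $|F|\lesssim1$ in fresh ordinary cells. Only $O(N+T)$ cells are neither spent nor both fresh and ordinary. By (13), the routine coordinates contribute $o(n)$ to $\sum F$. The bulk contributes a negative amount of order $n$.

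**Step 6. The striker.** For its head, (I3) and $\alpha_S\le\alpha\le\alpha_L$ give $\alpha g\ge\gamma/3$. Moreover,
$$\alpha(g\pm e)\ge-\alpha|\Delta r|/p\ge-\Lambda^{-28}.$$
One of the two factors $1+\alpha(g\pm e)$ is at least $1+\alpha g$. Hence
$$v_+^2\ge(1-\Lambda^{-28})\,v^2(1+\alpha g)\ge(1+\gamma^2)^2\omega^2,\qquad v_+\le v+\alpha\phi(v)\le\Lambda^{73}.$$
So the head regains (I1), and $|F|\lesssim L/\alpha_S=o(n)$.

In $\sigma_j$, the coefficient of the head's $\Delta p$ is of order one. The head's $R$ exceeds $\sqrt n$, and all other terms are $O(G)$. Thus $|\sigma_j|\asymp R$.

**Step 7. The target.** Outside an ignition we have $\sigma_j\ne0$, so choosing $u_j$ amounts to choosing $e$ on its support. The choice changes no other entry of the direction.

In each case below, all coordinates other than the target's head contribute $-B$ to $\sum F$, where $B\asymp n$. For that head and $v_+\in\mathcal W$, (11) gives $F\asymp\phi(v_+)\Gamma/(\omega\alpha)$. For prescribed $\alpha$, this $F$ is strictly decreasing in $v_+$. So $F=B$ has a unique solution in $\mathcal W$, with
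$$\phi(v_+)\asymp n\omega\alpha/\Gamma,\tag{15}$$
provided that this level lies between $\sqrt n$ and $\sqrt n\Lambda^{55}$. It does in all cases. We realize $v_+$ with $e<0$.

*Short step.* Here $u_j$ is supported on the head. By (I2), $\Gamma\asymp\gamma^2\omega^2$, so $\phi(v_+)\asymp s_t\sqrt{n/\gamma}$. Also $\alpha|e|\asymp\gamma$, so $p_+\asymp\omega$ and
$$\|\sigma_ju_j\|\lesssim L+\omega\gamma/\alpha\lesssim\sqrt{n/\gamma}\,/s_t .$$
Hence $\|u_j\|\lesssim s_t^{-2}\asymp\xi^2$. We fix $\xi$ so small that $s_t\ge1$, $\|u_j\|\le\frac1{10}$ and $\phi(v_+)\ge\sqrt{n/\gamma}$.

*Long step whose target is a leader.* Send both coordinates of every follower to $v_+=(1+3\gamma^2)\omega$, with $e<0$. Together they contribute $O(NL/(\omega\alpha_L))=o(n)$ to $\sum F$. On the leader, let $u_j$ act only on the head. There $\Gamma\asymp1$, so $\phi(v_+)\asymp n\omega\alpha_L$, which lies between constant multiples of $\sqrt n\Lambda^{13}$ and $\sqrt n\Lambda^{17}$.

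All the moved coordinates have $r=1/\omega$, $z\asymp\omega$ and $\alpha e=-1+o(1)$. So $z_+\asymp\omega$ and $x_+=v_+^2/z_+\asymp\omega$, which gives $p_+\asymp\omega$. Moreover
$$\|\sigma_ju_j\|\lesssim\sqrt N/(\omega\alpha_L)\lesssim\sqrt n/\Lambda .$$
Thus $\|u_j\|=o(1)$. If the striker is a timer, then $|\sigma_j|\asymp n/G$, and (I4) follows.

*Split.* The three coordinates of the timer are equal and have $r=0$. They therefore receive the same $\Delta p$. Let $u_j$ vanish on the third coordinate and give $\alpha e=-\frac12$ to the second. The second coordinate then has $v_+\asymp1$ and $F=O(1/\alpha_L)$. For the head, $\Gamma\asymp1$ as in the previous case, and again $\|u_j\|=o(1)$. The timer ends with a common $p\asymp1$ and with
$$r/p=(-1,-\tfrac12,0)+o(1).$$
Timer $0$ starts in such a state.

*Ignition.* The update has moved the head to $v=(\nu+o(1))\omega$, so its level is at most $L$. On all three coordinates, $g=o(G)$ and $e=(1+o(1))G\Delta p_0/p$. By (10),
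$$\Delta p=G\Delta p_0\big((-1,-\tfrac12,0)+o(1)\big).$$
So there is a unique $\chi=2+o(1)$ for which $\Delta p_1-\chi\Delta p_2+(\chi-1)\Delta p_3$ vanishes on this direction. Let the functional of the timer be the normalization of this expression. It also vanishes on all earlier directions, since in those the three entries of $\Delta p$ were equal.

In an ignition the direction is already determined, and we choose $\alpha$. The head is in $\mathcal W$ only when $\alpha|e|=\sqrt\theta+o(1)$. For such $\alpha$ we have $\alpha\asymp1/G$ and $\Gamma\asymp\omega^2$, and the other two coordinates have $v_+\asymp1$ and $F=O(G)$. As the head crosses $\mathcal W$, its term $F\asymp\phi(v_+)\omega G$ passes from $o(n)$ to more than $n\Lambda$. So $\sum F=0$ for some such $\alpha$, which is unique by Lemma 3.1. At this $\alpha$ we have $\phi(v_+)\asymp n/(\omega G)$ and $p_+\asymp1$, and hence $R\asymp n/G$ after the step.

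This completes the induction on the steps.

**Step 8. Timing of the updates.** It remains to ensure that the algorithm updates $\mu$ exactly after each split. Every quantity above is the unique solution of a continuous equation in a bounded range, so the construction depends continuously on $(c_1,\dots,c_T)$.

By (I1) and (I3), the cells contribute $O(\sqrt n\Lambda^7L+\sqrt n\Lambda^{55})=o(n)$ to $\Psi$. So the value of $\Psi$ after split $t$ is $n\psi(c_t)+o(n)$. It is below $\tau$ when $c_t=v_*-\zeta$, and above $\tau$ when $c_t=v_*+\zeta$. By the Poincaré–Miranda theorem [9], there is a choice of $(c_1,\dots,c_T)$ for which $\Psi=\tau$ after every split.

Since $\Psi$ decreases strictly in every step, it exceeds $\tau$ before every step. The algorithm therefore follows our schedule, and each outer iteration has at least $KN\gtrsim1/\alpha_S$ inner iterations. ∎

### 5.4 The series test for exact line search

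*Proof of necessity in Theorem 1.1(b).* Suppose that a tame kernel attains $h$. Put
$$W_i=\beta(e^{2^{i-4}})-\beta(e^{2^{i-3}}),$$
so that $\sum_{i\ge4}W_i\le1$. We show that for large $i$,
$$h_i^{-4/3}\lesssim i\,2^{-i}W_i+2^{-4i/3}.\tag{16}$$
This makes the second series in (9) converge.

If Proposition 5.2 applies in order $\lfloor e^{2^i}\rfloor$, then $h_i\gtrsim2^i$ and (16) holds. Otherwise $\beta(e^{2^{i-3}})\ge2^{-3i}$.

In that case, take $\asymp2^i/i$ disjoint subintervals of $[2^{i-4},2^{i-3}]$, each of length $120i$. The map $\ell\mapsto\beta(e^\ell)$ sends them to disjoint intervals $[\omega,\omega+W]$. Their widths $W$ sum to at most $W_i$, and the numbers $\log(1+W/\omega)$ sum to $O(i)$. By Markov's inequality, one of these intervals satisfies both
$$W\lesssim i\,2^{-i}W_i\qquad\text{and}\qquad W/\omega\lesssim i^22^{-i}.$$

Choose an even $n$ such that $\frac12\log n$ is within $1$ of the midpoint of the corresponding subinterval. Then $\Lambda\asymp2^i$ and $n\le e^{2^i}$. With $\gamma^2=\max\{W/\omega,\Lambda^{-2}\}$, all the hypotheses of Proposition 5.3 hold. Hence
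$$h_i^{-4/3}\le h(n)^{-4/3}\lesssim\omega^{4/3}\gamma^2\le W+\Lambda^{-2},$$
which gives (16). ∎

**Remark 5.4** For Zhang's kernel, $\log\phi(t)\asymp k(t)\asymp1/t$ near zero. So $\psi''(\rho(c\sqrt n))\asymp\sqrt n\Lambda^2$, and Section 5.1 shows that his bound is tight for the default step. Proposition 5.3 applies with $\omega\asymp1/\Lambda$ and $\gamma^2\asymp(\log\Lambda)/\Lambda$. Even with exact line search, his kernel can therefore need $\gtrsim\sqrt n\Lambda^{7/4}(\log\Lambda)^{-3/4}$ inner iterations in every outer iteration. The gain obtained in [7] is thus a gain in worst-case behavior, and not only in the analysis.

## 6. Conclusion

For a fixed update parameter and a threshold proportional to $n$, two series tests describe the large-update bounds that a kernel independent of $n$ can attain. Both come from one constraint: the interval $(0,1)$ has finite length, and a fixed kernel must share it among the levels that matter in all dimensions.

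With the default step, the bound of Guerra and Achache cannot be reached without a parameter. With exact line search it can be beaten without one, but no tame kernel reaches $O(\sqrt n(\log n)^{3/4}\log\frac n\epsilon)$.

The results are asymptotic, and we make no claim about practical dimensions. The starting points of our examples are admissible but not on the central path. We leave open whether tameness can be dropped in Theorem 1.1(b), and whether the same test holds when $Q=0$.

## References

1. W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., 16, pp. 400–417, 2005.
2. Y.Q. Bai, M. El Ghami, and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim., 15, pp. 101–128, 2004.
3. Y.Q. Bai, J.L. Guo, and C. Roos, *A new kernel function yielding the best known iteration bounds for primal-dual interior-point algorithms*, Acta Math. Sinica, 25, pp. 2169–2178, 2009.
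4. Z. Bai and R.-C. Li, *Minimization principles for the linear response eigenvalue problem I: Theory*, SIAM J. Matrix Anal. Appl., 33, pp. 1075–1100, 2012.
5. R. Bhatia and F. Kittaneh, *On the singular values of a product of operators*, SIAM J. Matrix Anal. Appl., 11, pp. 272–277, 1990.
6. A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113, pp. 1–14, 2008.
7. L. Guerra and M. Achache, *A parametric kernel function generating the best known iteration bound for large-update methods for CQSDO*, Stat. Optim. Inf. Comput., DOI 10.19139/soic-2310-5070-842.
8. P. Elias, *Universal codeword sets and representations of the integers*, IEEE Trans. Inform. Theory, 21, pp. 194–203, 1975.
9. W. Kulpa, *The Poincaré–Miranda theorem*, Amer. Math. Monthly, 104, pp. 545–550, 1997.
10. R. Li, K. Chen, and T. Wang, *The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives*, arXiv:2609.08537, 2026.
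11. M. Mut and T. Terlaky, *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes*, Optimization Online, 2014.
12. J. Peng, C. Roos, and T. Terlaky, *Self-regular functions and new search directions for linear and semidefinite optimization*, Math. Program., 93, pp. 129–171, 2002.
13. M.J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62, pp. 233–252, 1996.
14. I. Touil and S. Fathi-Hafshejani, *A novel kernel function bridging iteration bounds in interior-point algorithms for linear programming*, Kybernetika, 61, pp. 18–31, 2025.
15. G.Q. Wang and D.T. Zhu, *A unified kernel function approach to primal-dual interior-point algorithms for convex quadratic SDO*, Numer. Algorithms, 57, pp. 537–558, 2011.
16. M.W. Zhang, *A large-update interior-point algorithm for convex quadratic semi-definite optimization based on a new kernel function*, Acta Math. Sinica, 28, pp. 2313–2328, 2012.
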